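\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\soft}{\operatorname{soft}}
\newcommand{\lmax}{\hat\lambda_{\mathrm{max}}}
\newcommand{\lse}{\hat\lambda_{\mathrm{1se}}}
\setlist[enumerate]{label=(\alph*)}

\begin{document}
\title{AUC Tuning and Debiased Lasso Inference:\\ An Analysis of Logit Models with Dummy Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jasiak, MacKenzie and Tuvaandorj (2025) justify a survey-weighted debiased logit Lasso for a penalty of order $\sqrt{\log p/n}$. They apply it to dummy regressors with a penalty chosen by the cross-validated area under the ROC curve (AUC). This paper asks whether the applied procedure is valid. With a fixed set of relevant dummies, $q$ independent irrelevant dummies and a geometric grid of penalties, it is valid if and only if $q\to\infty$. For bounded $q$ the debiased estimator is inconsistent, and in the smallest simulation design of that paper the Wald test has asymptotic size one. Irrelevant regressors restore validity because they break ties in the fitted score at random, and cross-validation overfits these tie-breaks. The recovery is very slow: under the one-standard-error rule, the probability of an error of fixed size lies between two negative powers of $\log\log q$. Capping the penalty makes inference valid whether or not $q$ diverges.
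\end{abstract}

\section{Introduction}

Surveys record mostly qualitative information, so the logit models fitted to them contain many dummy regressors. The debiased Lasso is a standard tool for inference in such models. Its theory prescribes a penalty of order $\sqrt{\log p/n}$, whereas applied work usually chooses the penalty by cross-validation. For a binary outcome, a popular criterion is the area under the ROC curve (AUC).

Jasiak, MacKenzie and Tuvaandorj (2025), hereafter JMT, combine these ingredients in a study of digital adoption and cyber security. Their Proposition 3.1 gives asymptotic normality of a survey-weighted debiased Lasso at the theoretical penalty. Their application and simulations use dummy regressors and ten-fold cross-validated AUC. We ask whether inference remains valid with this choice.

We find that it does if and only if the number of \emph{irrelevant} regressors diverges. With dummies, the true index takes finitely many values. A heavily shrunk Lasso fit already ranks them correctly, so the AUC gives no systematic reason to lower the penalty. We show that one debiasing step from such a fit never reaches the true parameter. At very small penalties, however, irrelevant dummies enter the fit and break ties among observations with the same index. This leaves the population AUC unchanged and adds noise to the validation AUC. With many irrelevant dummies, the grid supplies many nearly independent draws of this noise. The largest draw wins, and it brings a small penalty with it.

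The debiased Lasso is due to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). The version that inverts the full Hessian, which JMT extend to survey weights, is due to Xia, Nan and Li (2023). On data-driven penalties, Chetverikov, Liao and Chernozhukov (2021) obtain nearly optimal rates for the linear Lasso cross-validated by squared error. Chetverikov and S{\o}rensen (2025) cover the logit model by adding a bootstrap step after cross-validation. D{\ae}hlen, Hjort and Hob{\ae}k Haff (2026) derive limit distributions that account for the tuning step.

Tuning penalized logit models by cross-validated AUC is advocated by Jiang, Huang and Zhang (2013). That the AUC ignores calibration is well known (Cook, 2007). For a continuous index, Heller et al.\ (2017) show that irrelevant regressors change the fitted AUC by order $1/n$. With a discrete index the relevant fluctuations are of order $n^{-1/2}$, as large as the sampling error of the AUC itself.

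Gaussian approximations for cross-validated risks are given by Bayle et al.\ (2020) and Kissel and Lei (2023) under stability conditions. Bayle, Janson and Mackey (2026) show that such conditions can fail when two Lasso fits are compared. We need to compare a growing number of Lasso fits under a discontinuous pairwise criterion. We do so by Lindeberg's replacement method (see Chatterjee, 2006), applied to regressors instead of observations.

To our knowledge, no earlier work determines where the AUC-tuned Lasso penalty lies or whether it supports inference. This paper gives a necessary and sufficient condition for validity, two-sided bounds on the probability of failure, and a limit law for the selected penalty.

Section~\ref{sec:model} describes the model and the tuning rules. Section~\ref{sec:main} states the main results, and Section~\ref{sec:designs} applies them to particular designs. Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:app}.

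\section{Model Description and Tuning Rules}\label{sec:model}

\subsection{Logit Model with Dummy Regressors}

Let $x_i=(u_i',z_i')'$, where $u_i$ holds a constant and $d$ dummies, and $z_i$ holds $q=q_n\ge0$ irrelevant dummies. Put $p=d+q$ and partition the parameter as $\theta=(\vartheta',\gamma')'$. We center the irrelevant dummies, which affects only the intercept. Let $\Lambda$ be the logistic distribution function.

\begin{assumption}[Design, weights and grid]\label{as}\leavevmode
\begin{enumerate}
\item The pairs $(y_i,x_i)$ are i.i.d.\ with $P(y_i=1\mid x_i)=\Lambda(u_i'\vartheta_0)$, so that $\theta_0=(\vartheta_0',0')'$. The law of $(y_i,u_i)$ is fixed, $\E[u_iu_i']$ is nonsingular, and $\vartheta_0$ has at least one nonzero slope.
\item The entries of $z_i$ are independent centered Bernoulli$(\mu)$ variables, independent of $(y_i,u_i)$, with $\mu\in(0,1)$ fixed. Moreover $p\le n^{a_0}$ for some $a_0<1/2$.
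\item The weights $w_i$ are non-random, average to one, and are bounded away from zero and infinity. There are $K\ge2$ non-random folds $\mathcal I_1,\dots,\mathcal I_K$ of size $m=n/K$, each with the same list of weights, and $K$ is fixed.
\item The grid is $\mathcal G_n=\{\bar\lambda r^l:l=0,1,\dots\}\cap[\underline\lambda_n,\infty)$, where $\bar\lambda>0$ and $r\in(0,1)$ are fixed, $\underline\lambda_n\to0$, and $\liminf n^{1/2}\underline\lambda_n>0$.
\end{enumerate}
\end{assumption}

The dummies in $u_i$ may be dependent and may include interactions. The case $q=0$ therefore covers every nonsingular dummy design of fixed dimension.

The survey-weighted Lasso $\hat\theta_\lambda=(\hat\vartheta_\lambda',\hat\gamma_\lambda')'$ minimizes
\[
n^{-1}\sum_{i=1}^n w_i\{\log(1+e^{x_i'\theta})-y_ix_i'\theta\}+\lambda\sum_{j=1}^p|\theta_j|,
\]
where the intercept is not penalized. We write $\hat\theta_\lambda^{-k}$ for the same estimator computed on the training sample that omits fold $k$.

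\subsection{Cross-Validated AUC}

The weighted AUC of a score $f$ on fold $k$, with ties counted as one half, is
\[
A_k(f)=\frac12+\frac{\sum_{i,j\in\mathcal I_k}w_iw_jy_i(1-y_j)\sgn\{f(x_i)-f(x_j)\}}{2\sum_{i,j\in\mathcal I_k}w_iw_jy_i(1-y_j)}.
\]
We identify $\theta$ with the score $x\mapsto x'\theta$ and define
\[
\mathrm{CV}(\lambda)=\frac1K\sum_kA_k(\hat\theta_\lambda^{-k}),\qquad
\mathrm{SE}(\lambda)^2=\frac{\sum_k\{A_k(\hat\theta_\lambda^{-k})-\mathrm{CV}(\lambda)\}^2}{K(K-1)}.
\]
The package \texttt{glmnet} (Friedman, Hastie and Tibshirani, 2010), which JMT use, reports two choices. We treat both:
\begin{itemize}
\item the \emph{maximum rule} $\lmax$ is the largest maximizer of $\mathrm{CV}$ over $\mathcal G_n$;
\item the \emph{one-standard-error rule} $\lse$ is the largest $\lambda\in\mathcal G_n$ with $\mathrm{CV}(\lambda)\ge\mathrm{CV}(\lmax)-\mathrm{SE}(\lmax)$.
\end{itemize}
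The results depend on the number of grid values low enough for irrelevant dummies to enter,
\begin{equation}\label{eq:L}
L_n=\#\big\{\lambda\in\mathcal G_n:\lambda\le\sqrt{\log(q+2)/n}\big\}.
\end{equation}
We call the grid \emph{full} if $\underline\lambda_n\asymp n^{-1/2}$. In that case $L_n=\log\log(q+3)/\{2\log(1/r)\}+O(1)$.

\section{Estimation Methodology: AUC-Tuned Debiased Lasso}\label{sec:main}

\paragraph*{The Debiased Estimator.} With $\pi_i(\theta)=\Lambda(x_i'\theta)$, let
\begin{gather*}
S(\theta)=\frac1n\sum_iw_ix_i\{y_i-\pi_i(\theta)\},\qquad
\hat H(\theta)=\frac1n\sum_iw_i\Lambda'(x_i'\theta)x_ix_i',\\
\hat I(\theta)=\frac1n\sum_iw_i^2\{y_i-\pi_i(\theta)\}^2x_ix_i'.
\end{gather*}
Given a penalty $\hat\lambda$ and $\hat\theta=\hat\theta_{\hat\lambda}$, the estimator of JMT and its sandwich variance are
\[
\tilde\theta=(\tilde\vartheta',\tilde\gamma')'=\hat\theta+\hat H(\hat\theta)^{-1}S(\hat\theta),\qquad
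\hat V=\hat H(\hat\theta)^{-1}\hat I(\hat\theta)\hat H(\hat\theta)^{-1}.
\]
We call inference \emph{valid} if $\hat V_{JJ}^{-1/2}n^{1/2}(\tilde\theta_J-\theta_{0J})$ is asymptotically standard normal for every set $J$ of coordinates of fixed size.

\paragraph*{Asymptotic Validity.} The main result is the following.

\begin{proposition}[Validity after AUC Tuning]\label{p:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item If $L_n\to\infty$, inference is valid under both rules.
\item If $L_n\not\to\infty$, then under the one-standard-error rule $\tilde\vartheta$ is inconsistent and inference is not valid.
\item If $q_n\not\to\infty$ and all slopes in $\vartheta_0$ are nonzero, the conclusion of (b) also holds under the maximum rule.
\end{enumerate}
In particular, suppose that the grid is full and all slopes in $\vartheta_0$ are nonzero. Then, under either rule,
\[
\text{inference is valid}\iff\tilde\vartheta\text{ is consistent}\iff q_n\to\infty .
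\]
\end{proposition}

The proof is in Appendix~\ref{app:main}. Validity results for the debiased Lasso normally bound the dimension from above. Here a lower bound is needed as well. Part (b) also shows that stopping the grid at the theoretical order $\sqrt{\log(p+1)/n}$ makes the one-standard-error rule fail for every $q$, because $L_n$ is then bounded.

\paragraph*{Location of the Penalty.} The next result measures how quickly the failure disappears.

\begin{proposition}[Failure Probability and Selected Penalty]\label{p:rate}
Let Assumption~\ref{as} hold and fix a sufficiently small grid value $\lambda_*$. There are constants $c_*,c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item Under the one-standard-error rule, both $P(\lse\ge\lambda_*)$ and $P(\|\tilde\vartheta-\vartheta_0\|\ge c_*)$ lie between $c(L_n+2)^{-C}$ and $C(L_n+2)^{-c}$.
\item If $u\mapsto u'\vartheta_0$ is one-to-one on the support of $u_i$, then $P(\lmax\ge\lambda_*)\le C(L_n+2)^C2^{-L_n}$.
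\item If $L_n\to\infty$, both penalties are $o_p(\sqrt{\log p/n})$. If in addition the grid is full, then
\[
\frac{\log(n\lmax^2)}{\log\log p}\stackrel{d}{\longrightarrow}\mathrm{Uniform}(0,1).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rate}. On a full grid, the probabilities in (a) lie between two negative powers of $\log\log q$. The bound in (b) is a negative power of $\log q$, so the maximum rule then recovers much faster. By (c), even when inference is valid, the selected penalty is not of the order that the existing theory assumes.

Slow recovery does not depend on independence. Let the $z_{ij}$ be arbitrary centered dummies, with $p\le n^{a_0}$ and with the eigenvalues of $\E[x_ix_i']$ bounded away from zero and infinity. The proof shows that $P(\lse\ge\lambda_*)\ge c(\log n)^{-C}$ still holds.

\paragraph*{A Repair.} Lemma~\ref{l:lasso}(c) shows that inference is valid for any data-dependent penalty in $(0,C\sqrt{\log n/n}\,]$. It is therefore enough to debias from the fit at $\min\{\hat\lambda,C\sqrt{\log(p+1)/n}\}$, for any constant $C>0$. No lower bound on the penalty is needed.

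\section{Results for Particular Designs}\label{sec:designs}

\subsection{The Simulation Design of JMT}

The simulation in Appendix A.2 of JMT uses independent Bernoulli$(1/2)$ regressors and $\theta_0=(1,1,1,0,\dots,0)'$. We read it as sampling from an infinite population. By Proposition~\ref{p:main}, inference on a full grid is valid in this design exactly when $p\to\infty$. In its smallest case, $p=2$, the failure is complete.

\begin{proposition}[Asymptotic Size One]\label{p:size}
Let Assumption~\ref{as} hold with $q=0$. Suppose that either (i) $u\mapsto u'\vartheta_0$ is one-to-one on the support of $u_i$, or (ii) the design is that of JMT with $p=2$. Under either rule, the Wald test of the true hypothesis $\vartheta=\vartheta_0$ rejects with probability tending to one. In case (ii), for all $\bar\lambda$ outside a countable set, so does the two-sided $t$-test that the first slope equals one.
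\end{proposition}

The proof is in Appendix~\ref{app:size}. The bias in this design is modest. One debiasing step from the intercept-only fit gives the limiting slope $0.927$ instead of $1$. The asymptotic standard error at $n=400$ is about $0.35$, so a simulation of that size would hardly reveal a bias of this order.

\subsection{A Single Rare Dummy}

The bias can also be large. Let $d=1$ and $q=0$, let $\pi_0$ and $\pi_1$ be the outcome probabilities in the two groups, and put $\bar\pi=\E y_i$. Every fit whose slope has the correct sign has the same AUC. If the grid starts above the penalty at which the dummy enters, both rules therefore select a value next to that penalty. As the grid becomes fine, the limit of the debiased slope approaches
\[
\frac{\pi_1-\pi_0}{\bar\pi(1-\bar\pi)}.
\]
If the dummy has frequency $0.05$ and $\vartheta_0=(-3,3)'$, this equals $6.95$, against a true slope of $3$.

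\section{Conclusion}\label{sec:conc}

With dummy regressors, the population AUC does not distinguish a consistent Lasso fit from an overshrunk one. In the model studied here, debiased inference after AUC tuning is valid only when validation noise pushes the penalty down, which requires a diverging number of irrelevant regressors. The effect is too slow to rely on. A penalty chosen for ranking should be capped before it is used for inference.

\subsubsection*{Limitations}
The results do not contradict Proposition 3.1 of JMT, which assumes a deterministic penalty, and we have not re-estimated their empirical models. We use a deterministic grid and unstandardized regressors. The positive results need independent irrelevant dummies, and the negative results for the maximum rule use its convention of resolving ties toward larger penalties. We do not identify the exponents in Proposition~\ref{p:rate}(a).

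The negative results concern coefficients. The average marginal effect of a dummy that is independent of all other regressors is protected by double robustness (Robins, Rotnitzky and Zhao, 1994). At $\theta$ this effect equals $\E[v'x\,\Lambda(x'\theta)]$, where $v'x=(x_j-\E x_j)/\operatorname{Var}(x_j)$. Its population one-step update is therefore $\E[v'x\,y]$, the true effect, from any starting point.

\begin{thebibliography}{99}\small
\bibitem{b1} Bayle, A., Janson, L. and Mackey, L. (2026), `The relative instability of model comparison with cross-validation', arXiv:2508.04409.
\bibitem{b2} Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020), `Cross-validation confidence intervals for test error', \emph{Advances in Neural Information Processing Systems} 33.
\bibitem{b3} Chatterjee, S. (2006), `A generalization of the Lindeberg principle', \emph{Annals of Probability} 34.
\bibitem{b4} Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021), `On cross-validated Lasso in high dimensions', \emph{Annals of Statistics} 49.
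\bibitem{b5} Chetverikov, D. and S{\o}rensen, J. R.-V. (2025), `Selecting penalty parameters of high-dimensional M-estimators using bootstrapping after cross-validation', arXiv:2104.04716.
\bibitem{b6} Cook, N. R. (2007), `Use and misuse of the receiver operating characteristic curve in risk prediction', \emph{Circulation} 115.
\bibitem{b7} D{\ae}hlen, I., Hjort, N. L. and Hob{\ae}k Haff, I. (2026), `The asymptotic effect of tuning parameters', arXiv:2603.27679.
\bibitem{b8} Friedman, J., Hastie, T. and Tibshirani, R. (2010), `Regularization paths for generalized linear models via coordinate descent', \emph{Journal of Statistical Software} 33.
\bibitem{b9} Heller, G., Seshan, V. E., Moskowitz, C. S. and G\"onen, M. (2017), `Inference for the difference in the area under the ROC curve derived from nested binary regression models', \emph{Biostatistics} 18.
\bibitem{b10} Jasiak, J., MacKenzie, P. and Tuvaandorj, P. (2025), `Digital adoption and cyber security: An analysis of Canadian businesses', arXiv:2504.12413.
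\bibitem{b11} Javanmard, A. and Montanari, A. (2014), `Confidence intervals and hypothesis testing for high-dimensional regression', \emph{Journal of Machine Learning Research} 15.
\bibitem{b12} Jiang, D., Huang, J. and Zhang, Y. (2013), `The cross-validated AUC for MCP-logistic regression with high-dimensional data', \emph{Statistical Methods in Medical Research} 22.
\bibitem{b13} Kissel, N. and Lei, J. (2023), `Black-box model confidence sets using cross-validation with high-dimensional Gaussian comparison', arXiv:2211.04958.
\bibitem{b14} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994), `Estimation of regression coefficients when some regressors are not always observed', \emph{Journal of the American Statistical Association} 89.
\bibitem{b15} Strassen, V. (1965), `The existence of probability measures with given marginals', \emph{Annals of Mathematical Statistics} 36.
\bibitem{b16} van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014), `On asymptotically optimal confidence regions and tests for high-dimensional models', \emph{Annals of Statistics} 42.
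\bibitem{b17} Xia, L., Nan, B. and Li, Y. (2023), `Debiased lasso for generalized linear models with a diverging number of covariates', \emph{Biometrics} 79.
\bibitem{b18} Zhang, C.-H. and Zhang, S. S. (2014), `Confidence intervals for low dimensional parameters in high dimensional linear models', \emph{Journal of the Royal Statistical Society B} 76.
\end{thebibliography}

\appendix
\section{Technical Appendix}\label{sec:app}

\subsection{Notation and Preliminary Lemmas}

Assumption~\ref{as} is in force and $n$ is large. Positive constants $c,C$ do not depend on $n$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

We use the Hoeffding, Bernstein and bounded-differences inequalities, and two further standard results.
\begin{itemize}
\item \emph{Berry--Esseen.} If $X_i$ are independent and centered with total variance one, the Kolmogorov and Wasserstein distances from $\sum X_i$ to $\mathcal N(0,1)$ are at most $C\sum\E|X_i|^3$.
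\item \emph{Strassen (1965).} If two laws on a finite-dimensional normed space are at Prokhorov distance less than $\delta$, they have a coupling $(X,Y)$ in which the distance from $X$ to $Y$ exceeds $\delta$ with probability at most $\delta$.
\end{itemize}

Let $\eta_i=u_i'\vartheta_0$ and $\bar\pi=\E y_i$, and let $\mathcal F$ be generated by $(\eta_i,y_i)_{i\le n}$. A score $f$ is \emph{rank-correct} if $\eta(x)<\eta(x^\dagger)$ implies $f(x)<f(x^\dagger)$ on the support of $x_i$. Put $\omega^2=n^{-1}\sum w_i^2$ and
\[
H_u(\vartheta)=\E[\Lambda'(u'\vartheta)uu'],\qquad h=\mu(1-\mu)\E\Lambda'(\eta),\qquad H=\operatorname{diag}\{H_u(\vartheta_0),hI_q\}.
\]
Then $H=\E\hat H(\theta_0)$, and its eigenvalues lie in $[c,C]$. Let $\rho_n=\sqrt{p\log n/n}$ and $\epsilon_n=\sqrt p\,\rho_n$, so that $\rho_n^2=o(n^{-1/2})$ and $\epsilon_n\le n^{-c}$.

For the full sample or a training sample, write $\Delta=\hat\theta_\lambda-\theta_0$, $S_0=S(\theta_0)$ and $\bar H=\int_0^1\hat H(\theta_0+s\Delta)\,ds$. Thus $S(\hat\theta_\lambda)=S_0-\bar H\Delta$. Subscripts $u$ and $z$ denote blocks.

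Let $\Omega_n$ be the event that, in every fold, the averages of $w_i1\{(u_i,y_i)=\mathsf c\}x_{ij}x_{ij'}$ and of $w_i^21\{(u_i,y_i)=\mathsf c\}x_{ij}x_{ij'}$ are within $C\sqrt{\log n/n}$ of their means, for all cells $\mathsf c$ and all $j,j'$. Hoeffding's inequality gives $P(\Omega_n^c)\le1/n$. On $\Omega_n$ the weighted Gram matrices have eigenvalues in $[c,C]$. Since $\|x_i\|_\infty\le1$, we also have there
\begin{equation}\label{eq:basic}
\|S_0\|\le C\rho_n,\qquad \|\hat H(\theta)-H\|+\|\hat I(\theta)-\omega^2H\|\le C(\epsilon_n+\|\theta-\theta_0\|_1).
\end{equation}
Let $\Omega_n^0\in\mathcal F$ be the corresponding event for the frequencies of $(\eta_i,y_i)$ alone, with the constant chosen so that $\Omega_n\subset\Omega_n^0$.

\begin{lemma}\label{l:lasso}\leavevmode
\begin{enumerate}
\item There is $\lambda_1>0$ such that on $\Omega_n$, for all $\lambda\in(0,\lambda_1]$, the full-sample and training fits are rank-correct and satisfy $\|\Delta\|\le C(\|S_0\|+\lambda)$ and $\|\Delta\|_1\le C(\epsilon_n+\lambda)$.
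\item Let $M_n=\max_{j,k}\sum_{\mathsf c}|m^{-1}\sum_{i\in\mathcal I_k}w_iz_{ij}1\{(u_i,y_i)=\mathsf c\}|$, with $M_n=0$ if $q=0$. On $\Omega_n$, all fits with $\lambda\ge M_n$ have $\hat\gamma_\lambda=0$. For a large constant $C_1$ and $\lambda_n^+=C_1\sqrt{\log(q+2)/n}$, we have $P(M_n>\lambda_n^+\mid\mathcal F)\le(q+2)^{-2}$.
\item On $\Omega_n$, $\|\tilde\theta-\theta_0\|=O(\rho_n)$ uniformly over $0<\lambda\le C\sqrt{\log n/n}$. Inference is valid for any penalty that lies in this range with probability tending to one.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:basic}, the smallest eigenvalue of $\hat H(\theta)$ is at least $c$ on an $\ell_1$-ball of fixed radius around $\theta_0$. Take any point $\theta_0+\Delta$ of this ball whose objective does not exceed that of $\theta_0$. Then
\[
c\|\Delta\|^2+\lambda\|\Delta_z\|_1\le(\|S_0\|+\lambda\sqrt d)\|\Delta\|,
\]
which gives the first bound. If $\lambda\le\|S_0\|$, then $\|\Delta\|_1\le\sqrt{p+1}\|\Delta\|\le C\epsilon_n$. Otherwise the display gives $\|\Delta\|_1\le C\|\Delta\|\le C\lambda$. For small $\lambda_1$ no such point lies on the boundary of the ball, so by convexity the minimizer lies inside. Finally $|(x-x^\dagger)'\Delta|\le\|\Delta\|_1$, which for small $\lambda_1$ is less than the smallest gap between values of $\eta$.

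(b) Fit the Lasso on $u$ alone. Its residuals are functions of the cell and are bounded by one, so the score of each $z_j$ is at most $M_n$ in absolute value. This fit, padded with zeros, therefore satisfies the Karush--Kuhn--Tucker (KKT) conditions, and the minimizer is unique. The tail bound follows from Hoeffding's inequality given $(u_i,y_i)_{i\le n}$.

(c) Here $\|\Delta\|\le C\rho_n$ and $\|\Delta\|_1\le C\epsilon_n$. With $\hat H=\hat H(\hat\theta_\lambda)$ we have $\hat H(\tilde\theta-\theta_0)=S_0+(\hat H-\bar H)\Delta$, so $\|\tilde\theta-\theta_0\|\le C\rho_n$. Let $v$ be the $j$th column of $H^{-1}$. The block form of $H$ gives $\|v\|_1\le C$, and
\[
\tilde\theta_j-\theta_{0j}=v'S_0+v'(\hat H-\bar H)\Delta+v'(H-\hat H)(\tilde\theta-\theta_0).
\]
For $\theta$ between $\theta_0$ and $\hat\theta_\lambda$ and any unit vector $e$,
\[
|e'\{\hat H(\theta)-\hat H(\theta_0)\}v|\le Cn^{-1}\sum_iw_i|x_i'\Delta||x_i'e|\le C\rho_n .
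\]
The entrywise bounds in $\Omega_n$ give $\|\{\hat H(\theta_0)-H\}v\|\le C\rho_n$. Hence $\tilde\theta_j-\theta_{0j}=v'S_0+O(\rho_n^2)$ uniformly in $\lambda$. By \eqref{eq:basic}, $\|\hat V-\omega^2H^{-1}\|\to0$ uniformly as well. The leading terms have bounded summands, so Lindeberg's theorem completes the proof.
\end{proof}

With $\pi(x)=P(y=1\mid x)$ and $x^\dagger$ an independent copy of $x$, the population AUC is
\begin{equation}\label{eq:auc}
A(f)=\frac12+\frac{\E[\{\pi(x)-\pi(x^\dagger)\}\sgn\{f(x)-f(x^\dagger)\}]}{4\bar\pi(1-\bar\pi)} .
\end{equation}
Thus $A(f)\le A^*:=A(\eta)$, with equality if and only if $f$ is rank-correct. Let $\bar y_k=m^{-1}\sum_{\mathcal I_k}w_iy_i$ and $O_k=\sqrt m\{A_k(\eta)-A^*\}$. Define the gain from breaking ties by
\[
W_k(f)=\sum_{i,j\in\mathcal I_k}c_{ij}\sgn\{f(x_i)-f(x_j)\},\qquad
c_{ij}=\frac{w_iw_jy_i(1-y_j)1\{\eta_i=\eta_j\}}{2\bar y_k(1-\bar y_k)m^{3/2}} .
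\]
On $\Omega_n^0$ we have $c_{ij}\le Cm^{-3/2}$. For every rank-correct $f$,
\begin{equation}\label{eq:dec}
\sqrt m\{A_k(f)-A^*\}=O_k+W_k(f).
\end{equation}
Write $W_{k\lambda}=W_k(\hat\theta_\lambda^{-k})$. Scores that depend only on $u$ induce a bounded number of weak orderings, and $A_k$ and $W_k$ depend only on the ordering.

\begin{lemma}\label{l:auc} For all $s\ge0$:
\begin{enumerate}
\item If $f$ is a fixed function of $u$, then $P(\sqrt m|A_k(f)-A(f)|>s)\le Ce^{-cs^2}$, and $A_k(f)\to A(f)$ uniformly on $\Omega_n$.
\item $P(\Omega_n^0\cap\{|O_1-O_2|\ge s\})\ge ce^{-Cs^2}-Cn^{-1/2}$.
\item If $f$ is chosen from the data outside fold $k$, then $P(|W_k(f)|>s\mid\mathcal F)\le2e^{-cs^2}$ on $\Omega_n^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), $A_k(f)$ is a bounded function of finitely many weighted cell frequencies, and is smooth near their means. Apply Hoeffding's inequality.

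For (b), a Taylor expansion on $\Omega_n^0$ gives $O_k=m^{-1/2}\sum_{\mathcal I_k}w_i\iota(\eta_i,y_i)+o(1)$, where $\iota$ is bounded and centered, and
\[
\bar\pi\,\iota(e,1)=P(\eta<e\mid y=0)+\tfrac12P(\eta=e\mid y=0)-A^* .
\]
The index takes at least two values, so $\iota$ is not constant. Apply the Berry--Esseen bound.

For (c), condition on $\mathcal F$ and on the other folds. The $x_i$ in fold $k$ are then independent, and their laws depend only on $\eta_i$, because $y_i$ depends on $x_i$ only through $\eta_i$. Every term of $W_k(f)$ therefore has mean zero. Changing one $x_i$ changes $W_k(f)$ by at most $Cm^{-1/2}$, so the bounded-differences inequality applies.
\end{proof}

\subsection{Debiasing from a Fixed Penalty}

Let $\vartheta_\lambda$ be the population Lasso of $y$ on $u$. The population debiasing step is
\[
\Psi(\vartheta)=\vartheta+H_u(\vartheta)^{-1}\E[u\{y-\Lambda(u'\vartheta)\}].
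\]
Because $\Lambda$ is neither convex nor concave, a Newton step can hit $\vartheta_0$ by accident. The next lemma excludes this for the starting points that AUC tuning selects.

\begin{lemma}\label{l:newton}
Let $\vartheta\ne\vartheta_0$, $a=u'\vartheta_0$ and $b=u'\vartheta$. Suppose that $\E\Lambda(b)=\E\Lambda(a)$, and that no two support points are ordered strictly oppositely by $a$ and $b$. Then $\Psi(\vartheta)\ne\vartheta_0$.
\end{lemma}

\begin{proof}
We have $H_u(\vartheta)\{\Psi(\vartheta)-\vartheta_0\}=\E[uR]$, where $R=\Lambda(a)-\Lambda(b)-\Lambda'(b)(a-b)$. Put $t=(a-b)/2$ and $\varphi(t)=\coth t-1/t$, with $\varphi(0)=0$. From $\Lambda(a)=\{1+\tanh(a/2)\}/2$ and the addition formulas,
\[
R=-\frac{t\sinh t}{2\cosh(a/2)\cosh(b/2)}\{\varphi(t)+\tanh(b/2)\}.
\]
For $a\ne b$, the sign of $R$ is therefore opposite to that of $F(a,b)=b/2+\operatorname{artanh}\varphi(t)$. Now
\[
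0<t^{-2}-\sinh^{-2}t=\varphi'(t)=1-\varphi(t)^2-2\varphi(t)/t<1-\varphi(t)^2 .
\]
Hence the derivative of $\operatorname{artanh}\varphi$ lies in $(0,1)$, and $F$ is strictly increasing in both $a$ and $b$.

By hypothesis, the values of $(a,b)$ form a chain in the coordinatewise order. Both $F$ and $a+b$ increase strictly along it. We can thus choose a constant $e$ such that $a+b-e$ has the sign of $F$ at every point of the chain. Then $(a+b-e)R\le0$, with strict inequality wherever $R\ne0$.

Suppose that $\E[uR]=0$. Since $a+b-e$ is linear in $u$, it follows that $R=0$ on the support. Every point of the chain then has $a=b$, except possibly the single point where $F=0$. The equality $\E\Lambda(b)=\E\Lambda(a)$ forces $a=b$ there too. This contradicts $\vartheta\ne\vartheta_0$.
\end{proof}

\begin{lemma}\label{l:fixed}
Fix a grid value $\lambda_*\le\lambda_1$. There are $c_*>0$ and an event of probability $1-O(1/n)$ on which, under either rule, $\hat\lambda\ge\lambda_*$ implies
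\[
\tilde\vartheta=\Psi(\vartheta_{\hat\lambda})+o(1),\qquad\|\tilde\vartheta-\vartheta_0\|\ge c_*,\qquad\|\hat V\|\le C .
\]
In that case the Wald statistic for $\vartheta=\vartheta_0$ is at least $cn$.
\end{lemma}

\begin{proof}
Work on the intersection of $\Omega_n$ with the event that $|W_{k\lambda}|\le\log n$ for all $k$ and all $O(\log n)$ grid values. Lemma~\ref{l:auc}(c) gives the stated probability.

The grid values $\lambda\ge\lambda_*$ form a fixed finite set. At each of them, $\hat\gamma_\lambda=0$ because $M_n\to0$ on $\Omega_n$. By convexity, $\hat\vartheta_\lambda\to\vartheta_\lambda$ in the full and training samples. At such fits, $S$, $\hat H$ and $\hat I$ are within $C\epsilon_n$ of their population versions, and the population Hessian is block diagonal with eigenvalues in $[c,C]$. This gives the first and third claims.

By Lemma~\ref{l:auc}(a) and \eqref{eq:dec}, every fold AUC at every grid value is at most $A^*+o(1)$, and those at $\lambda_*$ tend to $A^*$. Hence all fold AUCs at $\lmax$ tend to $A^*$. It follows that $\mathrm{SE}(\lmax)\to0$, so the fold AUCs at $\lse$ tend to $A^*$ as well. If $\hat\lambda\ge\lambda_*$, the training fits depend only on $u$ and must therefore be rank-correct. Their limit $\vartheta_{\hat\lambda}$ then reverses no pair.

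The condition for the intercept gives $\E\Lambda(u'\vartheta_{\hat\lambda})=\bar\pi$. Also $\vartheta_{\hat\lambda}\ne\vartheta_0$, since the population score vanishes at $\vartheta_0$ while the KKT conditions require it to be $\pm\hat\lambda$ at a nonzero slope. Lemma~\ref{l:newton} gives the second claim.
\end{proof}

\subsection{Gaussian Coupling of the Tie-Breaking Gains}

Suppose that $L=L_n$ is large. By Assumption~\ref{as}(d), $L\le C\log\log q$. Call a quantity \emph{negligible} if it is $O(e^{-DL})$ for every constant $D$. In particular $q^{-c}$, $n^{-c}$ and $e^{-cL^2}$ are negligible. Put $n_1=n-m$, $\nu^2=\omega^2h$ and $t(\lambda)=\sqrt{n_1}\lambda/\nu$, and define the \emph{inner grid}
\[
\mathcal G^\circ=\{\lambda\in\mathcal G_n:L\le t(\lambda)\le\tfrac12\sqrt{\log q}\}.
\]
For $C_1$ large it lies below $\lambda_n^+$. Only $O(\log L)$ grid values below $\lambda_n^+$ are outside it, so $|\mathcal G^\circ|=L+O(\log L)$. Finally let
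\[
\tau^2=\frac{\omega^2\sum_eP(\eta=e)^3\Lambda'(e)}{12\,\bar\pi^2(1-\bar\pi)^2}\in[c,C].
\]

\begin{lemma}\label{l:gauss}
For large $L$ there are independent standard normal variables $G_{k\lambda}$, on an extension of the probability space, such that
\[
P\Big(\max_{k\le K,\ \lambda\in\mathcal G^\circ}|W_{k\lambda}-\tau G_{k\lambda}|>e^{-L}\Big)\le e^{-L}.
\]
\end{lemma}

\begin{proof}
We condition on $\mathcal F$ and work on $\Omega_n^0$, except where noted. The columns $Z_j=(z_{ij})_{i\le n}$ are then i.i.d. Define the standardized training scores
\[
T_{jk}=\frac1{\nu\sqrt{n_1}}\sum_{i\notin\mathcal I_k}w_i\{y_i-\Lambda(\eta_i)\}z_{ij}.
\]
They have summands bounded by $Cn^{-1/2}$, bounded moments of each order, and variance $1+o(1)$. For $k\ne k'$, the covariance of $T_{jk}$ and $T_{jk'}$ is $\varrho+o(1)$, where $\varrho=(K-2)/(K-1)<1$.

For $s=(k,\lambda)$ and $t=t(\lambda)$, let $\soft_t(T)=\sgn(T)(|T|-t)_+$ and
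\[
v_s=\E\soft_t(T_{jk})^2,\qquad g_{sj}=\soft_t(T_{jk})/\sqrt{qv_s}.
\]
Since $v_s\ge P(|T_{jk}|>t+1)$, the Berry--Esseen bound gives, for each fixed small $\varepsilon>0$ and large $L$,
\begin{equation}\label{eq:v}
v_s\ge e^{-(1+\varepsilon)t^2/2}\ge q^{-1/4}.
\end{equation}
Hence $\E\|g_s\|^2=1$ and $\operatorname{Var}\|g_s\|^2\le\E\sum_jg_{sj}^4\le Cq^{-1/2}$. Outside an event of negligible probability,
\begin{equation}\label{eq:g}
\big|\|g_s\|-1\big|\ \text{ and }\ \|g_s\|_\infty\ \text{ are negligible.}
\end{equation}

\paragraph*{Step 1: the direction of the fit.}
In training sample $k$, let $\check\Delta$ solve the Lasso problem with the loss replaced by $-S_0'\Delta+\Delta'H\Delta/2$. Since $H$ is block diagonal,
\[
\check\Delta_z=\kappa g_s,\qquad\kappa=\frac{\nu\sqrt{qv_s}}{h\sqrt{n_1}}\ge\frac{cq^{3/8}}{\sqrt n},\qquad\|\check\Delta_u\|\le C(\|S_{0u}\|+\lambda).
\]
By Chebyshev's inequality, the last bound is at most $Cq^{1/8}n^{-1/2}$ outside an event of negligible unconditional probability. The two KKT conditions and monotonicity of the subdifferential give
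\[
(\Delta-\check\Delta)'H(\Delta-\check\Delta)\le(\Delta-\check\Delta)'(H-\bar H)\Delta .
\]
On $\Omega_n$ this yields $\|\Delta-\check\Delta\|\le C\epsilon_n\|\Delta\|$, and hence $\|\Delta-\check\Delta\|\le C\epsilon_n\|\check\Delta\|$. Thus $e_s:=\Delta/\kappa-(0',g_s')'$ has negligible norm, outside an event of negligible probability.

\paragraph*{Step 2: linearization of the gain.}
Condition also on training data for which \eqref{eq:g} holds and $\|e_s\|$ is negligible. Let $\chi$ be an antisymmetric kernel. The terms of $\sum c_{ij}\chi(x_i,x_j)$ are centered, and only $O(m^3)$ pairs of them share an index. Therefore
\begin{equation}\label{eq:var}
\E\Big\{\sum c_{ij}\chi(x_i,x_j)\Big\}^2\le C\max_e\E[\chi(x,x^\dagger)^2\mid\eta=\eta^\dagger=e].
\end{equation}
When $\eta=\eta^\dagger$, the fitted scores differ by $(x-x^\dagger)'\Delta$. Take
\[
\chi(x,x^\dagger)=\sgn\{(x-x^\dagger)'\Delta\}-\sgn\{(z-z^\dagger)'g_s\}.
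\]
For any $\delta>0$, this vanishes unless $|(z-z^\dagger)'g_s|\le\delta$ or $|(x-x^\dagger)'e_s|>\delta$. By the Berry--Esseen and Chebyshev inequalities, these events have total probability at most $C(\delta+\|g_s\|_\infty+\|e_s\|^2/\delta^2)$. A suitable $\delta$ makes \eqref{eq:var} negligible.

It remains to treat $\sum c_{ij}\sgn(V_i-V_j)$, where the $V_i=z_i'g_s$ are i.i.d. Put $\psi_s(v)=\E\sgn(v-V_i)$. The kernel $\sgn(V_i-V_j)-\psi_s(V_i)+\psi_s(V_j)$ is degenerate, so it contributes variance at most $C\sum c_{ij}^2\le C/m$. The remaining part is $\sum_ib_i\psi_s(V_i)$, where
\[
b_i=\sum_j(c_{ij}-c_{ji})=\frac{w_i\hat P_e(y_i-\hat\pi_e)}{2\bar y_k(1-\bar y_k)\sqrt m}\qquad\text{if }\eta_i=e.
\]
Here $\hat P_e$ and $\hat\pi_e$ are the weighted frequency and mean outcome of index value $e$ in fold $k$. Within the fold, $\sum b_i=0$, $|b_i|\le Cm^{-1/2}$, and $\sum b_i^2-3\tau^2$ is negligible.

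Let $\psi(v)=2\Phi(v/\sqrt{\mu(1-\mu)})-1$, with $\Phi$ the standard normal distribution function. By \eqref{eq:g} and the Berry--Esseen bound, $\sup|\psi_s-\psi|$ and $\operatorname{Var}\psi(V_i)-1/3$ are negligible. Since $\sum b_i=0$, the error from replacing $\psi_s$ by $\psi$ has mean zero and negligible variance. Define
\[
B_s=\sum_{i\in\mathcal I_k}b_i\,\psi\Big(\sum_jg_{sj}z_{ij}\Big).
\]
A union bound over the $O(L)$ indices shows that $\max_s|W_s-B_s|$ is negligible, outside an event of negligible probability. The Wasserstein form of the Berry--Esseen bound, applied whenever \eqref{eq:g} holds, shows that the law of each $B_s$ given $\mathcal F$ is at negligible Prokhorov distance from $\mathcal N(0,\tau^2)$.

\paragraph*{Step 3: decoupling across folds and penalties.}
Let $B_s^*$ be computed from a separate independent copy of $(Z_1,\dots,Z_q)$ for each $s$. Let $f$ be a bounded smooth function whose second partial derivatives are bounded by $F_2$. We pass from $B$ to $B^*$ by replacing one common column at a time with its independent copies.

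At stage $j$, let $B^0$ be the current vector with the terms $g_{sj}z_{ij}$ deleted. Let $D$ and $D^*$ be the increments from restoring these terms with the common column and with the copies, respectively. Writing $1_s$ for a coordinate vector, telescoping gives
\[
\Big|f(B^0+D)-f(B^0)-\sum_s\{f(B^0+D_s1_s)-f(B^0)\}\Big|\le F_2\sum_{s<s'}|D_sD_{s'}|,
\]
and likewise for $D^*$. For each $s$, the pairs $(B^0,D_s)$ and $(B^0,D_s^*)$ have the same law. Stage $j$ therefore changes $\E f$ by at most
\begin{equation}\label{eq:swap}
F_2\sum_{s<s'}\big(\E|D_sD_{s'}|+\E|D_s^*D_{s'}^*|\big).
\end{equation}

To bound $D_s$, condition on $Z_j$ and on the training entries of the other columns used by $s$. Then
\[
D_s=\sum_{i\in\mathcal I_k}b_i\{\psi(V_i^0+g_{sj}z_{ij})-\psi(V_i^0)\}
\]
with i.i.d.\ $V_i^0$, so its variance is at most $Cg_{sj}^2$. The mean of the term in braces is a function of the two-valued $z_{ij}$. It is thus affine in $z_{ij}$, with slope at most $C|g_{sj}|$ in absolute value. Since $\sum b_i=0$, we obtain
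\[
\E[D_s^2\mid Z_j]\le Cg_{sj}^2\Gamma_j,\qquad\Gamma_j=1+\sum_k\Big(\sum_{i\in\mathcal I_k}b_iz_{ij}\Big)^2 .
\]
The variable $\Gamma_j$ has bounded moments of each order. The same bound holds for $D_s^*$ with its own copy of the column. For $s=(k,\lambda)$ and $s'=(k',\lambda')$, the conditional Cauchy--Schwarz inequality and H\"older's inequality give
\begin{equation}\label{eq:hold}
q\big(\E|D_sD_{s'}|+\E|D_s^*D_{s'}^*|\big)\le C_\varepsilon\frac{P_1^{1-\varepsilon}+P_2^{1-\varepsilon}}{\sqrt{v_sv_{s'}}},
\end{equation}
where $t'=t(\lambda')$, $P_1=P(|T_{jk}|>t,|T_{jk'}|>t')$ and $P_2=P(|T_{jk}|>t)P(|T_{jk'}|>t')$.

Bernstein's inequality gives $P_2\le4\exp\{-(1-o(1))(t^2+t'^2)/2\}$. For $P_1$ there are two cases.
\begin{itemize}
\item If $\lambda\ne\lambda'$, we may assume $t'\le rt$. Then $P_1\le2\exp\{-(1-o(1))t^2/2\}$, and $t^2\ge(t^2+t'^2)/(1+r^2)$.
\item If $\lambda=\lambda'$ and $k\ne k'$, one of $|T_{jk}\pm T_{jk'}|$ must exceed $2t$. Hence $P_1\le4\exp\{-(1-o(1))t^2/(1+\varrho)\}$.
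\end{itemize}
Since $r<1$ and $\varrho<1$, there is $c_0>0$, depending only on $r$ and $K$, such that $P_1$ and $P_2$ are at most $4\exp\{-(1+c_0)(t^2+t'^2)/4\}$. Choose $\varepsilon$ so that $(1-\varepsilon)(1+c_0)>1+\varepsilon$. By \eqref{eq:v} and $t,t'\ge L$, the right side of \eqref{eq:hold} is at most $Ce^{-cL^2}$. Summing \eqref{eq:swap} over $j$ gives
\begin{equation}\label{eq:lind}
|\E f(B)-\E f(B^*)|\le CF_2L^2e^{-cL^2}.
\end{equation}

\paragraph*{Step 4: the coupling.}
Let $\delta=e^{-2L}$, and let $E^\delta$ be the $\delta$-neighborhood of a Borel set $E$ in the maximum norm. Convolve the indicator of $E^\delta$ with a product of copies of a smooth density rescaled to $[-\delta,\delta]$. The result satisfies $1_E\le f\le1_{E^{2\delta}}$ and $F_2\le C\delta^{-2}$. By \eqref{eq:lind}, the Prokhorov distance between $B$ and $B^*$ is at most $2\delta$.

The coordinates of $B^*$ are independent given $\mathcal F$. By Step 2, $B^*$ is therefore at negligible distance from $\tau G$, whose law does not depend on $\mathcal F$. Integrate over $\mathcal F$ and use the bound on $W-B$ from Step 2. The distance between $W$ and $\tau G$ is then less than $e^{-L}$, and Strassen's theorem applies.
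\end{proof}

\subsection{Proof of Proposition~\ref{p:rate}}\label{app:rate}

Fix a grid value $\lambda_*\le\lambda_1$. Let $a(\lambda)\in\mathbb R^K$ have entries $\sqrt m\{A_k(\hat\theta_\lambda^{-k})-A^*\}$, with average $\bar a(\lambda)$. Then
\begin{equation}\label{eq:se}
\sqrt m\{\mathrm{CV}(\lambda)-A^*\}=\bar a(\lambda),\qquad K(K-1)\,m\,\mathrm{SE}(\lambda)^2=\|a(\lambda)\|^2-K\bar a(\lambda)^2 .
\end{equation}

\paragraph*{Step 1: the lower bounds in (a).}
Let $\ell=\sqrt{\log(L_n+2)}$. For each fold, consider the training fits at grid values $\lambda\le\lambda_n^+$, together with one score for each weak ordering of the support of $u$. There are at most $L_n+C$ of these scores.

Condition on $\mathcal F$ within $\Omega_n^0$. By Lemmas~\ref{l:lasso}(b) and \ref{l:auc}(c), with probability at least $1/2$ we have $M_n\le\lambda_n^+$ and $|W_k|\le C_2\ell$ for all these scores. If $\Omega_n$ also holds, \eqref{eq:dec} gives $|a_k(\lambda)-O_k|\le C_2\ell$ for every grid value $\lambda\le\lambda_*$. Then either $\lse\ge\lmax\ge\lambda_*$, or
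\[
\bar a(\lmax)-\bar a(\lambda_*)\le2C_2\ell\quad\text{and}\quad\sqrt m\,\mathrm{SE}(\lmax)\ge\frac{|O_1-O_2|-2C_2\ell}{\sqrt{2K(K-1)}} .
\]
In both cases $|O_1-O_2|\ge C_3\ell$ implies $\lse\ge\lambda_*$, for a large constant $C_3$. The event $\{|O_1-O_2|\ge C_3\ell\}$ belongs to $\mathcal F$. Lemma~\ref{l:auc}(b) and $L_n\le C\log\log n$ thus give
\[
P(\lse\ge\lambda_*)\ge ce^{-C\ell^2}-Cn^{-1/2}\ge c(L_n+2)^{-C}.
\]
Lemma~\ref{l:fixed} transfers this bound to $P(\|\tilde\vartheta-\vartheta_0\|\ge c_*)$.

For the dependent dummies mentioned after the proposition, the proofs of Lemma~\ref{l:lasso}(a) and Lemma~\ref{l:auc} are unchanged, with $H=\E\hat H(\theta_0)$. Take the union bound over all $O(\log n)$ grid values and use $\ell=\sqrt{\log\log n}$. Lemma~\ref{l:lasso}(b) is then not needed.

\paragraph*{Step 2: the upper bounds in (a).}
We may assume that $L=L_n$ is large. Now let $\ell=\sqrt{2\log L}$, fix a small $\varepsilon>0$, and write $G_\lambda=(G_{k\lambda})_{k\le K}$. By Lemmas~\ref{l:lasso}, \ref{l:auc} and \ref{l:gauss} and Gaussian tail bounds, the following hold together with probability at least $1-CL^{-c}$:
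\begin{itemize}
\item $\Omega_n$ occurs, $M_n\le\lambda_n^+$, and the coupling error is at most $e^{-L}$;
\item $\sqrt m|A_k(f)-A(f)|\le\varepsilon\ell$ for all $k$ and all functions $f$ of $u$, so that in particular $|O_k|\le\varepsilon\ell$;
\item $|W_{k\lambda}|\le\varepsilon\ell$ at the $O(\log L)$ grid values $\lambda\le\lambda_n^+$ outside $\mathcal G^\circ$;
\item $\max_{\mathcal G^\circ}\|G_\lambda\|\le(1+\varepsilon)\ell$ and $\max_{\mathcal G^\circ}K^{-1/2}\sum_kG_{k\lambda}\ge(1-\varepsilon)\ell$.
\end{itemize}
On this event $\bar a(\lambda)\le2\varepsilon\ell$ outside $\mathcal G^\circ$, while $\|a(\lambda)-\tau G_\lambda\|\le C\varepsilon\ell$ inside it. Hence $\lmax\in\mathcal G^\circ$, and
\[
\bar a(\lmax)\ge(\tau K^{-1/2}-C\varepsilon)\ell,\qquad\|a(\lmax)\|\le(\tau+C\varepsilon)\ell,
\]
where $C$ does not depend on $\varepsilon$. The winning gain is thus spread almost evenly over the folds: \eqref{eq:se} gives $\sqrt m\,\mathrm{SE}(\lmax)\le C\sqrt\varepsilon\,\ell$. For small $\varepsilon$ it follows that
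\[
\bar a(\lmax)-\sqrt m\,\mathrm{SE}(\lmax)>2\varepsilon\ell,
\]
so $\lse\in\mathcal G^\circ$ too. We have shown that
\begin{equation}\label{eq:inner}
P(\lmax\in\mathcal G^\circ\text{ and }\lse\in\mathcal G^\circ)\ge1-CL^{-c}.
\end{equation}
Together with Lemma~\ref{l:lasso}(c), this gives both upper bounds.

\paragraph*{Step 3: part (b).}
Again take $L$ large. If the index is one-to-one, a function $f$ of $u$ either orders the support as $\eta$ does or has $A(f)<A^*$. On $\Omega_n$, therefore, $A_k(f)\le A_k(\eta)$. If also $M_n\le\lambda_n^+$ and $\lmax\ge\lambda_*$, then $\sum_kW_{k\lambda}\le0$ for every $\lambda\in\mathcal G^\circ$. By Lemma~\ref{l:gauss}, this has probability at most
\[
(1/2+Ce^{-L})^{|\mathcal G^\circ|}+e^{-L}\le CL^C2^{-L}.
\]
The excluded events have negligible probability.

\paragraph*{Step 4: part (c).}
In the third item of Step 2 we may include any fixed number of the largest values of $\mathcal G^\circ$. Neither rule then selects them, so both penalties are $o_p(\sqrt{\log p/n})$.

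By \eqref{eq:dec} and \eqref{eq:inner}, with probability tending to one $\lmax$ maximizes $\sum_kW_{k\lambda}$ over $\mathcal G^\circ$. Two of the sums $\sum_kG_{k\lambda}$ are within $Ce^{-L}$ of each other with probability $O(L^2e^{-L})$. So, with probability tending to one, $\lmax$ is the maximizer of these Gaussian sums, which is uniform on $\mathcal G^\circ$. On a full grid, the values $\log(n\lambda^2)$ for $\lambda\in\mathcal G^\circ$ are equally spaced from $2\log L+O(1)$ to $\log\log q+O(1)$. This gives the limit law. \qed

\subsection{Proof of Proposition~\ref{p:main}}\label{app:main}

Part (a) follows from \eqref{eq:inner} and Lemma~\ref{l:lasso}(c). Part (b) follows from Proposition~\ref{p:rate}(a) and Lemma~\ref{l:fixed}, along a subsequence on which $L_n$ is bounded.

For (c), pass to a subsequence on which $q$ is constant. By Lemma~\ref{l:fixed}, it suffices to find a fixed grid value $\lambda_*\le\lambda_1$ with $\liminf P(\lmax\ge\lambda_*)>0$. We construct a contiguous law under which this event is likely.

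\paragraph*{Step 1: a change of measure.}
As $\lambda\to0$, we have $\vartheta_\lambda\to\vartheta_0$ and $J_\lambda:=H_u(\vartheta_\lambda)^{-1}H_u(\vartheta_0)\to I$. Infinitely many of the values $\bar\lambda r^l$ give the same rank-correct weak ordering of the support by $u'\vartheta_\lambda$. Perturb one of these $\vartheta_\lambda$ to a vector $\xi$ such that $f_*(x)=u'\xi$ is one-to-one in $u$ and refines that ordering. Among the same values, choose $\lambda_*\le\lambda_1$ so small that $\vartheta_{\lambda_*}$ has no zero slope and $u'J_{\lambda_*}\xi$ orders the support as $f_*$ does.

Let $\delta_1=K-1$ and $\delta_k=-1$ for $k>1$. For a large constant $\zeta$, let $P_\zeta$ keep the law of the regressors and give fold $k$ the logit parameters
\[
\vartheta=\vartheta_0+n^{-1/2}\zeta^2\xi,\qquad\gamma_j=n^{-1/2}\zeta\delta_k\quad(j\le q).
\]
Each observation contributes $O(1/n)$ to the chi-squared divergence, so $\E(dP_\zeta/dP)^2\le C_\zeta$. By the Cauchy--Schwarz inequality, $P(E)\ge P_\zeta(E)^2/C_\zeta$ for every event $E$. In particular, events of vanishing $P$-probability have vanishing $P_\zeta$-probability.

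Call an event \emph{likely} if the lower limit of its $P_\zeta$-probability tends to one as $\zeta\to\infty$. The $O_p(1)$ terms below are, up to $o_p(1)$, centered sums whose variances are bounded independently of $\zeta$.

\paragraph*{Step 2: the training fits.}
With probability tending to one, the fit at $\lambda_*$ has $\hat\gamma=0$ and the signs of $\vartheta_{\lambda_*}$. Its KKT conditions are then smooth equations, and linearizing them gives
\[
\sqrt n(\hat\vartheta_{\lambda_*}^{-k}-\vartheta_{\lambda_*})=\zeta^2J_{\lambda_*}\xi+O_p(1).
\]
It is therefore likely that every training fit at $\lambda_*$ orders the support as $f_*$ does.

If $\hat\gamma_\lambda^{-k}\ne0$, then $\lambda<M_n$, and both $M_n$ and $\Delta$ are of order $n^{-1/2}$ in probability. Since $\sum_k\delta_k=0$, each nonzero entry $\hat\gamma_j$ satisfies
\[
\sqrt n\{\lambda\sgn(\hat\gamma_j)+h\hat\gamma_j\}=\sqrt n\,(S_{0z})_j+o_p(1)=-\frac{\zeta h\delta_k}{K-1}+O_p(1),
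\]
uniformly in such $\lambda$. So it is likely that $\delta_k\hat\gamma_{\lambda j}^{-k}\le0$ for all $j$, $k$ and $\lambda$.

\paragraph*{Step 3: the validation folds.}
Let $f$ be a linear score whose coefficients on $z$ satisfy $\delta_k\gamma_j\le0$ for all $j$. Compare $f$ with $f_*$ by \eqref{eq:auc}, under the law of fold $k$.

For a pair with $u\ne u^\dagger$, the difference $\pi(x)-\pi(x^\dagger)$ has the sign of $f_*(x)-f_*(x^\dagger)$ and size at least $c\zeta^2n^{-1/2}$. Such pairs contribute nonnegatively to $A(f_*)-A(f)$, and at least $c\zeta^2n^{-1/2}$ if the two scores disagree on any of them. The pairs with $u=u^\dagger$ contribute a positive multiple of
\[
-n^{-1/2}\zeta\delta_k\sum_j\E\big[(z_j-z_j^\dagger)\sgn\{\gamma'(z-z^\dagger)\}\big]+O(n^{-1}).
\]
By independence and symmetry, the $j$th expectation is zero or has the sign of $\gamma_j$. If $\gamma\ne0$, they are not all zero, because their sum weighted by $\gamma_j$ is $\E|\gamma'(z-z^\dagger)|>0$.

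There are finitely many orderings. Hence $A(f_*)-A(f)\ge c\zeta n^{-1/2}$ whenever $f$ and $f_*$ induce different orderings. Since $\sqrt n\{A_k(f)-A(f)\}=O_p(1)$ for each ordering, it is likely that $A_k(f)\le A_k(f_*)$ for all such $f$ and all $k$.

By Steps 2 and 3, it is likely that $\lambda_*$ maximizes $\mathrm{CV}$. For a large fixed $\zeta$ we conclude that $P(\lmax\ge\lambda_*)\ge1/(4C_\zeta)$ eventually. \qed

\subsection{Proof of Proposition~\ref{p:size}}\label{app:size}

Suppose that each training sample gives one ordering for all $\lambda\le\lambda_*$. Then $\mathrm{CV}$ is constant on that range, and $\lse\ge\lmax\ge\lambda_*$. By Lemma~\ref{l:fixed}, the claim on the Wald test follows if the lower limit of the probability of this event tends to one as $\lambda_*\to0$. In case (i) the event contains $\Omega_n$, by Lemma~\ref{l:lasso}(a).

In case (ii), write a training fit as $(\hat\alpha,\hat\beta_1,\hat\beta_2)$. On $\Omega_n$ it is rank-correct, so both slopes are positive and only the sign of $\hat\beta_1-\hat\beta_2$ is in question. Let $N_{10}$ and $N_{01}$ be the total training weights of the cells $(1,0)$ and $(0,1)$. Put $X=\sum w_i(u_{i1}-u_{i2})\{y_i-\Lambda(2)\}$, summed over the training sample. Subtracting the KKT conditions for the two slopes gives
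\[
N_{10}\{\Lambda(\hat\alpha+\hat\beta_1)-\Lambda(\hat\alpha+\hat\beta_2)\}=X-(N_{10}-N_{01})\{\Lambda(\hat\alpha+\hat\beta_2)-\Lambda(2)\}.
\]
The variable $X/\sqrt n$ does not depend on $\lambda$ and is asymptotically normal with variance bounded away from zero. The last term is at most $C|N_{10}-N_{01}|(\lambda_*+\epsilon_n)$ in absolute value, and $N_{10}-N_{01}=O_p(\sqrt n)$. So, with the required probability, $\hat\beta_1-\hat\beta_2$ has the sign of $X$ for all $\lambda\le\lambda_*$ in each training sample.

For the $t$-test, symmetry and uniqueness show that the two slopes of $\vartheta_\lambda$ are equal. They are nonzero exactly when $\lambda<\lambda_0:=\operatorname{Cov}(u_{i1},y_i)$. The path $\vartheta_\lambda$ is continuous, and by the implicit function theorem it is real analytic on $(0,\lambda_0)$. For $\lambda\ge\lambda_0$, the first slope of $\Psi(\vartheta_\lambda)$ is
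\[
\frac{\Lambda(3)-\Lambda(1)}{2\bar\pi(1-\bar\pi)}\approx0.927 .
\]
This slope therefore equals one for at most countably many $\lambda$. For $\bar\lambda$ outside a countable set the grid avoids those values, and Lemma~\ref{l:fixed} shows that the absolute $t$-statistic diverges in probability. \qed

\end{document}
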